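# Safe Semi-Supervised Classification on Unseen Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive pessimistic approach to semi-supervised learning guarantees that a surrogate loss does not deteriorate on the training features. We obtain guarantees for the expected misclassification error on a new observation. With every supervised binary classifier we associate an explicit randomized semi-supervised classifier whose expected error is never larger, for any distribution and any sample size.

Suppose both classes have positive densities on $\mathbb R^d$ and the Bayes error is below $1/2$. Then one unlabeled observation gives a strict improvement for least squares with intercept (at least $d+7$ labels). The same holds for the ridge-penalized linear support vector machine and logistic regression without intercept ($d\ge3$, at least seven labels). For least squares and linear discriminant analysis with a misplaced limiting boundary, in dimension $d\ge2$ and under regularity conditions, the gain stays bounded away from zero as both samples grow proportionally. A second safe version of least squares without intercept attains the Bayes error, given enough unlabeled data, when the features have finite variance and tails heavier than Gaussian and the limiting classifier is nondegenerate. For Gaussian features this is impossible.

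We also show that, from $d+1$ labels on, no supervised rule safely improves least squares on any distribution with a density. Finally, a classifier admits no safe improvement exactly when, on every finite set, it is Bayes for a full-support prior that ignores the distribution of the features.

**Keywords:** semi-supervised learning, pessimism, error rate, inductive guarantee, admissibility.

# 1. Outline of the Paper

Unlabeled observations can make a classifier worse, in particular when its model is misspecified [5]. This has led to a search for methods that are never worse than their supervised counterparts. Loog [15] introduced the principles of contrast and pessimism for this purpose. Krijthe and Loog [12, 13] and Bertazzi [3] developed them for least squares, margin based losses and exponential families.

These guarantees hold in finite samples and need no assumption on the data. However, they concern a surrogate loss, evaluated on the features available for training. Both limitations are left open in Section 7.2 of [3], which suggests the following question.

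> *Can unlabeled data lower the error rate on unseen data, at a finite sample size, without raising it for any distribution? If so, for which classifiers, and by how much?*

Section 2 fixes the notation and reviews earlier work. Section 3 constructs the *pessimistic exchange* classifier. Theorem 3.7 shows that its expected error never exceeds that of the supervised classifier from which it is built.

Section 4 concerns strict improvement with a single unlabeled observation. For classes with positive densities and Bayes error below $1/2$, and under small lower bounds on the dimension and the number of labels, Corollary 4.5 covers least squares with intercept. It also covers every ridge-penalized linear classifier without intercept that is based on a nonnegative, convex, calibrated margin loss. This includes the hinge and logistic losses, for which safe improvement in the sense of [13] is impossible.

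Section 5 contains the main results, which concern the size of the gain. Theorem 5.2 gives conditions under which it does not vanish as the samples grow. Least squares and linear discriminant analysis (LDA) satisfy them for regular distributions in dimension $d\ge2$, whenever the limiting boundary is not contained in the Bayes boundary. The safe classifier then eventually beats the supervised one *trained with infinitely many labels*. For least squares without intercept, Theorem 5.5 reaches the Bayes error under a heavy tail condition, and Theorem 5.6 shows that this conclusion fails for Gaussian tails.

Section 6 treats the limits of safe learning. Theorem 6.1 shows that the improvements of least squares cannot be obtained without unlabeled data. Theorem 6.2 characterizes the classifiers that cannot be improved at all. Section 7 discusses the results.

# 2. Preliminaries on Safe Semi-Supervised Learning

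## 2.1. Learners and Their Error

Let $P$ be the law of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$. The labeled sample $\mathscr D_l=((x_i,y_i))_{i=1}^N$ is drawn from $P$ and the unlabeled sample $U=(u_j)_{j=1}^M$ from $\mu$. All observations, and the test pair $(X,Y)$, are independent.

A *learner* is a function $B(x;\mathscr D_l,U)\in[0,1]$, the probability of predicting $+1$ at $x$. It is *supervised* if it does not depend on $U$. Its expected error is
$$e(B,P)=\mathbb P(Y=1)-\mathbb E\big[Y\,B(X;\mathscr D_l,U)\big].$$
This exceeds the Bayes error by $\mathbb E\int|\eta|\,|B-\mathbb 1\{\eta>0\}|\,d\mu$.

Throughout, $A$ is a Borel measurable supervised learner. The *gain* of $B$ over $A$ is
$$\Gamma(B,P)=e(A,P)-e(B,P)=\mathbb E\big[Y(B-A)\big].\tag{2.1}$$

**Definition 2.1.** *A learner $B$ is safe for $A$ if $\Gamma(B,P)\ge0$ for every distribution $P$.*

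Learners are required to be universally measurable. This covers the events below that are defined by quantifying over a Borel set.

## 2.2. Preexisting Approaches

**Guarantees on the training features.** The estimators of [3, 12, 15] are no worse than the supervised ones for every labeling of the unlabeled sample, in terms of log-likelihood or square loss. Krijthe and Loog [13] prove that linear classifiers with decreasing margin losses admit no improvement of this kind. They mention guarantees in expectation as a possible way forward. Li and Zhou [14] bound the number of errors on the unlabeled sample, assuming that one of their low-density separators gives the true labels.

**Guarantees on variances.** The weighted likelihood method of Kawakita and Takeuchi [10] does not increase the asymptotic variance of the parameter estimate. Schmutz, Humbert and Mattei [16] and Hirose, Irobe and Kanamori [9] use unlabeled data to reduce the variance of an unbiased risk estimate. These results do not order the error rates of the trained classifiers at a finite sample size.

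**Sample complexity.** Ben-David, Lu and Pál [2] show, for certain hypothesis classes, that unlabeled data improve the worst-case sample complexity by at most a constant factor. Dughmi and Pour [7] give a semi-supervised learner that competes with every certifiable error bound in the realizable setting, up to an additive term. Definition 2.1 is of a different nature, since it compares two learners on each distribution and allows no slack.

We know of no earlier guarantee of strict improvement that is at once distribution-free, valid in finite samples, and stated for the error rate on unseen data. The classical tools that we use are credited where they appear.

# 3. Pessimistic Exchange for Semi-Supervised Learning

Suppose that $A$ predicts $+1$ on some region, whatever the label of $x_1$. Suppose also that it would predict $-1$ there, whatever the label, if $u_1$ took the place of $x_1$. Under every distribution, this situation is exactly as likely as its mirror image. We may therefore overrule $A$ with the same probability in both situations without changing its error. If the decision to overrule is left to a test on the labels observed in the region, the error can only decrease.

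## 3.1. Formulation of the Method

Let $N\ge2$ and $M\ge1$. Fix an integer $1\le L\le\min(M,N-1)$, a Borel set $C\subset\mathbb R^d$ and an integer $k\ge1$. The first $L$ labeled observations are reserved for exchanges. The *voters* are the first $k$ of the remaining labeled observations whose features lie in $C$. If there are fewer than $k$, the voters do not exist.

The *background* consists of the indices of the voters and all the data except the voters themselves. Given a background in which they exist, the voters are independent with law $P(\cdot\mid X\in C)$. Put $\eta_C=\mathbb E(Y\mid X\in C)$, with $\eta_C=0$ if $\mu(C)=0$.

A background is *positive* if the voters exist and $A(x;\mathscr D_l)=1$ for every $x\in C$ and every value of the voters in $(C\times\{\pm1\})^k$. It is *negative* if the same holds with $A=0$.

**Definition 3.1.** *A budget is a pair $(G,H)$ of functions of the background, with values in $[0,1/2]$, such that:*

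*i. $G=0$ unless the background is positive, and $H=0$ unless it is negative;*

*ii. $\mathbb E\,G=\mathbb E\,H$ under every distribution $P$.*

Let $\nu$ be the number of voters labeled $+1$, and let $\xi$ be an independent uniform variable on $[0,1]$. With $F$ the distribution function of the binomial law with parameters $k$ and $1/2$, the randomized p-value of the sign test is
$$p=F(\nu-1)+\xi\,\big(F(\nu)-F(\nu-1)\big).$$

**Definition 3.2.** *Given a budget, the corrected learner acts as follows at $x\in C$ when the voters exist. It predicts $-1$ if $p<G$, and $+1$ if $p>1-H$. In all other cases it follows $A$.*

## 3.2. Robustness of the Corrected Learner

Let $\Phi$ be the distribution function of $p$ given that the voters exist, and put $D(\alpha)=|\Phi(\alpha)-\alpha|$.

**Theorem 3.3.** *For every budget and every $P$, the corrected learner $B$ satisfies*
$$\Gamma(B,P)=\mu(C)\,|\eta_C|\;\mathbb E\big[D(G)+D(1-H)\big]\ \ge\ 0.\tag{3.1}$$
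*If $\eta_C\ne0$, then $D(\alpha)>0$ for all $0<\alpha<1$.*

*Proof.* We may assume $\mu(C)>0$. Given a background with voters, $p$ has density $(1+\eta_C)^j(1-\eta_C)^{k-j}$ on the interval $(F(j-1),F(j))$, for $j=0,\dots,k$.

If $\eta_C>0$, this density is nondecreasing and not constant. Then $\Phi$ is convex and not affine, so $\Phi(\alpha)<\alpha$ on $(0,1)$. If $\eta_C<0$, the opposite inequality holds. Hence
$$\Phi(\alpha)=\alpha-\operatorname{sign}(\eta_C)D(\alpha).$$

By condition i, on $C$ the event $p<G$ changes the prediction from $+1$ to $-1$, and the event $p>1-H$ changes it from $-1$ to $+1$. Therefore (2.1) gives
$$\begin{aligned}\Gamma(B,P)&=\mu(C)\,\eta_C\,\mathbb E\big[1-\Phi(1-H)-\Phi(G)\big]\\&=\mu(C)\,\eta_C\,\mathbb E[H-G]+\mu(C)\,|\eta_C|\,\mathbb E\big[D(G)+D(1-H)\big].\end{aligned}$$
The first term vanishes by condition ii. □

The proof rests on the classical unbiasedness of the sign test. For $k=1$ the gain is a multiple of $\eta_C^2$, as in the formula by which Bleakley and Ramdas [4] compare a vote with a fair coin.

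Large values of $k$ will matter for the following reason. By Hoeffding's inequality, for $\varepsilon>0$,
$$\text{if the average label of the voters is at most }-\varepsilon,\text{ then }p\le e^{-k\varepsilon^2/2}.\tag{3.2}$$
Thus even an exponentially small budget can overrule $A$ with probability close to one.

## 3.3. Budgets Obtained by Exchanges

**Definition 3.4.** *A set $J\subset\{1,\dots,L\}$ is a down-flip if both of the following hold:*

*i. the background is positive for every assignment of labels to the positions in $J$;*

*ii. after $x_j$ and $u_j$ are exchanged for all $j\in J$, it is negative for every such assignment.*

*An up-flip is defined by interchanging "positive" and "negative".*

Fix disjoint Borel sets $V,V'$ and an integer $t\ge1$. An index $j\le L$ is *forward* if $(x_j,u_j)\in V\times V'$, and *backward* if $(x_j,u_j)\in V'\times V$. Let $r$ and $r'$ be the numbers of forward and backward indices. Define
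$$G=\frac{\#\{\text{down-flips made of }t\text{ forward indices}\}}{2\max\left\{\binom rt,\binom{r'+t}t\right\}},\qquad H=\frac{\#\{\text{up-flips made of }t\text{ backward indices}\}}{2\max\left\{\binom{r+t}t,\binom{r'}t\right\}}.\tag{3.3}$$
The denominators follow the Metropolis–Hastings rule for detailed balance [8].

**Lemma 3.5.** *The pair (3.3) is a budget.*

*Proof.* The numerators are at most $\binom rt$ and $\binom{r'}t$, so both values lie in $[0,1/2]$. Condition i of Definition 3.1 is immediate.

Write $G=\sum_JG_J$ and $H=\sum_JH_J$, with one term for each $J\subset\{1,\dots,L\}$ of size $t$. Neither $G_J$ nor $H_J$ depends on the labels $(y_j)_{j\in J}$. Once these labels are deleted, the law of the data is invariant under exchanging $x_j$ and $u_j$ for all $j\in J$.

This exchange leaves the voters unchanged. The set $J$ is a down-flip of forward indices before it exactly when $J$ is an up-flip of backward indices after it. In that case $(r,r')$ becomes $(r-t,r'+t)$, so the two denominators agree. Thus $\mathbb E\,G_J=\mathbb E\,H_J$ for every $J$. □

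## 3.4. Definition of the Pessimistic Exchange Classifier

Call a set *elementary* if it is a finite union of bounded open boxes with rational corners. Fix once and for all an enumeration of the quadruples $(C,V,V',q)$, where $C,V,V'$ are elementary, $V\cap V'=\emptyset$, and $q$ is a positive integer.

**Definition 3.6.** *Let $L=\min(M,\lfloor N/2\rfloor)$. Let $B_i$ be the corrected learner for the $i$-th quadruple, with the budget (3.3) and*
$$t=\lceil N/q^2\rceil,\qquad k=\lceil N/q^3\rceil.$$
*The pessimistic exchange classifier is $A^*=\sum_{i\ge1}2^{-i}B_i$.*

**Theorem 3.7.** *For every supervised learner $A$, every $N\ge2$ and every $M\ge1$, the classifier $A^*$ is safe for $A$. Moreover, $\Gamma(A^*,P)\ge2^{-i}\,\Gamma(B_i,P)$ for all $i$ and $P$.*

*Proof.* The gain (2.1) is affine in the learner. Each $\Gamma(B_i,P)$ is nonnegative by Theorem 3.3 and Lemma 3.5. □

The classifier $A^*$ does not depend on $P$. To bound its gain from below, however, we may choose a quadruple that suits $P$.

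# 4. Strict Improvement with One Unlabeled Observation

In this section $A=\mathbb 1\{f>0\}$, where the score $f(x;\mathscr D_l)$ does not depend on the order of the sample.

## 4.1. On a Condition for Strict Improvement

**Definition 4.1.** *The learner $A$ is reversible at $x_0$ if there are a list $\mathscr R$ of $N-2$ labeled points and $a,b\in\mathbb R^d$ such that, for all labels $y,y'$,*
$$f\big(x_0;\mathscr R,(x_0,y'),(a,y)\big)>0>f\big(x_0;\mathscr R,(x_0,y'),(b,y)\big).\tag{4.1}$$
*At these arguments $f$ must be jointly continuous in the test point and the training features.*

**Theorem 4.2.** *Let $A$ be reversible at every $x_0\ne0$. Suppose that both classes have positive probability and an almost everywhere positive density, and that the Bayes error is below $1/2$. Then $\Gamma(A^*,P)>0$ for every $M\ge1$.*

*Proof.* The measure $|\eta|\,d\mu$ is nonzero and has no atoms, so its support contains a point $x_0\ne0$. By continuity, (4.1) persists when the test point and the training features vary independently in small rational boxes. Call the boxes around $x_0,a,b$ respectively $C_0,V,V'$. The last two are necessarily disjoint.

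The signed measure $\eta\,d\mu$ does not vanish identically on $C_0$. Hence some rational box $C\subset C_0$ has $\mu(C)\eta_C\ne0$. Take $q=N$, so that $t=k=1$.

With positive probability, $x_1\in V$, $u_1\in V'$ and $x_{L+1}\in C$, while the other $N-2$ labeled observations lie in the boxes around $\mathscr R$ and carry its labels. On this event observation $L+1$ is the voter and $\{1\}$ is a down-flip. Thus $0<G\le1/2$, and Theorems 3.3 and 3.7 give the claim. □

The condition on the Bayes error is necessary, since otherwise every learner has error $1/2$.

## 4.2. Margin Based Losses

Let $\phi:\mathbb R\to[0,\infty)$ be convex and differentiable at $0$, with $\phi'(0)<0$. These are the nonnegative convex losses that are classification-calibrated [1]. For $\lambda>0$ let $f(x;\mathscr D_l)=\widehat w^Tx$, where
$$\widehat w=\operatorname*{arg\,min}_{w\in\mathbb R^d}\ \sum_{i=1}^N\phi(y_i\,w^Tx_i)+\lambda\|w\|^2.\tag{4.2}$$

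**Proposition 4.3.** *If $d\ge3$ and $N\ge7$, the classifier (4.2) is reversible at every $x_0\neq0$.*

*Proof.* By strong convexity, $\widehat w$ is unique and continuous in the features. It lies in their span and depends only on the signed features $y_ix_i$. Points at the origin have no effect, so we use them to pad $\mathscr R$ and omit their terms.

Since $\phi(z)\ge\phi(0)+\phi'(0)z$, we have $\phi(z)\to\infty$ as $z\to-\infty$. The function $g(z)=\phi(2z)+\phi(-z)$ is therefore convex and coercive, and $g'(0)=\phi'(0)<0$. All its minimizers are positive. Below, $K$ is a large parameter and $w=v/K$.

*Case 1: $\phi$ is nonincreasing.* Choose orthonormal coordinates in which $x_0$ is a positive multiple of $e_1-\delta e_3$. The number $\delta>0$ will depend only on $\phi$. Give $\mathscr R$ the five signed features
$$K^2(e_1+e_2),\quad K^2(e_1-e_2),\quad -Ke_1,\quad 2Ke_3,\quad -Ke_3,$$
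and put $a=2Ke_2$, $b=0$. The objective becomes
$$\Psi(v)+\phi\big(K(v_1+v_2)\big)+\phi\big(K(v_1-v_2)\big)+\phi(y'v^Tx_0/K)+\lambda\|v\|^2/K^2,$$
where $\Psi(v)=\phi(-v_1)+\phi(\sigma v_2)+g(v_3)$. Here $\sigma=2y$ for $a$ and $\sigma=0$ for $b$. We may work in the span of $e_1,e_2,e_3$.

At the minimizer $v^K$ the objective is at most $7\phi(0)$. Every argument of $\phi$ is thus bounded below, uniformly in $K$. Hence $v^K$ is bounded, and its limit points lie in the wedge $\{v_1\ge|v_2|\}$.

For $v$ in the wedge, compare $v^K$ with $v+K^{-1/2}e_1$. At the latter point the second and third terms tend to $\inf\phi$. The last two terms tend to $\phi(0)$ and $0$, uniformly on bounded sets. It follows that every limit point of $v^K$ minimizes $\Psi$ on the wedge.

These minimizers form compact sets that do not depend on $\delta$, and all have $v_3>0$.

- For $b$ they have $v_1=0$, since $\phi(-v_1)>\phi(0)$ when $v_1>0$.
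- For $a$ they have $v_1>0$. Indeed, $v_1=0$ forces $v_2=0$, whereas at $(v_1,v_2)=(z,yz)$ the first two terms of $\Psi$ sum to $g(z)<g(0)$ for small $z>0$.

By compactness we can fix $\delta$ so that $v_1-\delta v_3$ is positive on all minimizers for $a$. It is negative on all minimizers for $b$. Then (4.1) holds for large $K$.

*Case 2: $\phi$ is not nonincreasing.* Then $\phi$ is coercive and attains its minimum. Let $x_0$ be a positive multiple of $e_1$. Give $\mathscr R$ the signed features $2Ke_2$ and $-Ke_2$, and put $a=K^2(e_1-e_2)$, $b=K^2(e_1+e_2)$. Apart from the same last two terms as before, the objective is
$$g(v_2)+\phi\big(yK(v_1\mp v_2)\big),$$
with the upper sign for $a$.

At the minimizer both $v_2$ and $K(v_1\mp v_2)$ stay bounded. Comparison with points at which the second term equals $\min\phi$ shows that, at every limit point, $v_2$ minimizes $g$. Thus the limit points have $v_1=v_2>0$ for $a$ and $v_1=-v_2<0$ for $b$. Again (4.1) holds for large $K$. □

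## 4.3. Least Squares Classification

Put $\tilde x=(1,x)$ in the model with intercept, and $\tilde x=x$ otherwise. The least squares classifier has score $\widehat w^T\tilde x$, where $\widehat w$ minimizes $\sum_i(y_i-w^T\tilde x_i)^2$. For a singular design we take the solution of minimum norm.

**Proposition 4.4.** *If $N\ge d+7$, least squares with intercept is reversible at every $x_0$.*

*Proof.* All designs below have full rank. The score is therefore continuous there, and by translation we may take $x_0=0$. Let $\mathscr R$ consist of two points at $0$ labeled $+1$, of $N-d-3\ge4$ points at $e_1$ labeled $-1$, and of one point at each of $e_2,\dots,e_d$. The last $d-1$ points are fitted exactly and do not affect the fit on the first axis.

For $a=e_1$, the score at $0$ is the average label there. This is $(2+y')/3>0$.

For $b=Ke_1$, the residuals and fitted values stay bounded as $K\to\infty$, so the slope along $e_1$ tends to zero. The normal equation for this slope shows that the residual at $b$ tends to zero. Since the residuals sum to zero, the intercept tends to the average label of the points at $0$ and $e_1$. These labels sum to at most $3-4<0$. □

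**Corollary 4.5.** *Let $A$ be a classifier (4.2) with $d\ge3$ and $N\ge7$, or least squares with intercept and $N\ge d+7$. For every $M\ge1$ and every $P$,*
$$e(A^*,P)\le e(A,P).$$
*The inequality is strict whenever both classes have positive probability and an almost everywhere positive density, and the Bayes error is below $1/2$.*

# 5. Improvements That Do Not Vanish

## 5.1. Classifiers Based on Moments

We now consider learners of the form
$$A(x;\mathscr D_l)=\mathbb 1\{f(x,\widehat\theta)>0\},\qquad\widehat\theta=\frac1N\sum_{i=1}^NT(x_i,y_i),\tag{5.1}$$
where $T$ is a continuous statistic with values in a Euclidean space. This includes least squares. It also includes the maximum likelihood generative classifiers of [3] for exponential families with continuous sufficient statistics.

**Assumption 5.1.** *The mean $\theta=\mathbb E\,T(X,Y)$ exists, and there is a point $x_0$ such that:*

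*i. $f$ is continuously differentiable near $(x_0,\theta)$, with $f(x_0,\theta)=0$ and $\nabla_xf(x_0,\theta)\ne0$;*

*ii. near $x_0$, the measure $\mu$ has a density bounded away from zero, and $\eta$ has constant sign with $|\eta|\ge\eta_0>0$;*

*iii. the function $\psi(x,y)=\langle\nabla_\theta f(x_0,\theta),T(x,y)\rangle$ satisfies $\min_y\psi(a,y)>\max_y\psi(b,y)$ for some $a,b$ in the support of $\mu$.*

The first two conditions say that the limiting boundary passes through a point where one class is more likely than the other. The third says that an observation at $a$ raises the score more than one at $b$, whatever their labels.

**Theorem 5.2.** *Let $A$ have the form (5.1), and let $P$ satisfy Assumption 5.1. If $N\to\infty$ with $\liminf M/N>0$, then*
$$\liminf_{N\to\infty}\big(e(A,P)-e(A^*,P)\big)>0.$$

The proof compares three scales. Exchanging $\tau N$ points moves the boundary by an amount of order $\tau$ and provides a budget $e^{-O(\tau^2N)}$. A group of $\tau^{3/2}N$ voters is too small to undo this movement. It is nevertheless large enough to produce a p-value below the budget.

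*Proof.* Pass to a subsequence that attains the lower limit and along which $L/N\to\ell>0$. Suppose first that $\eta\le-\eta_0$ near $x_0$.

*Step 1: choice of the quadruple.* By condition iii, there are rational boxes $V\ni a$, $V'\ni b$ and numbers $\psi_0$ and $\gamma>0$ such that
$$\psi\ge\psi_0+4\gamma\ \text{ on }V\times\{\pm1\},\qquad\psi\le\psi_0-4\gamma\ \text{ on }V'\times\{\pm1\}.\tag{5.2}$$
Put $\kappa=\ell\,\mu(V)\mu(V')>0$, so that $r/N$ and $r'/N$ tend to $\kappa$ in probability. Let $\bar T$ and $\bar\psi$ be the means of $T$ and $\psi$ given $X\in V$.

Let $\Lambda>0$ bound $\|T\|$ for features in $V$, in $V'$ and in the unit ball around $x_0$. Choose a smaller open ball $O$ around $x_0$ on which condition ii holds, and $\rho>0$, such that
$$\|\nabla_\theta f(x,\theta')-\nabla_\theta f(x_0,\theta)\|\le\frac{\gamma}{5\Lambda}\qquad\text{for }x\in O,\ \|\theta'-\theta\|\le\rho.\tag{5.3}$$

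By condition i, $f(\cdot,\theta)$ can serve as one coordinate near $x_0$. Hence there is $c>0$ such that, for all small $\tau>0$, the open set
$$\big\{x\in O:\ |f(x,\theta)-\tau(\bar\psi-\psi_0)|<\gamma\tau\big\}\tag{5.4}$$
has $\mu$-measure at least $2c\tau$. Fix $q$ so large that this holds for $\tau=q^{-2}$, and that
$$\tau<\frac\kappa2,\qquad5\Lambda\tau\le\rho,\qquad3\Lambda\sqrt\tau\,\|\nabla_\theta f(x_0,\theta)\|\le\gamma,\qquad\sqrt\tau<\min\Big\{\frac c2,\frac{\kappa\eta_0^2}{40}\Big\}.\tag{5.5}$$

Let $C$ be an elementary subset of (5.4) with $\mu(C)\ge c\tau$. The quadruple $(C,V,V',q)$ is now fixed, with $t/N\to\tau$ and $k/N\to\tau^{3/2}$. At least $N/2$ observations are available as voters, and $c\tau/2>\tau^{3/2}$. So the voters exist with probability tending to one.

*Step 2: most exchanges are down-flips.* With probability tending to one, $r\ge t$. Choose $J$ uniformly among the sets of $t$ forward indices. Given $J$, the pairs $(x_j,y_j)_{j\in J}$ are independent with law $P(\cdot\mid X\in V)$. Therefore, in probability,
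$$\frac1N\sum_{i\notin J}T(x_i,y_i)\to\theta-\tau\bar T.$$

Consider any training sample that occurs in Definition 3.4 for this $J$. Its voters and its labels on $J$ are arbitrary, and the exchange may or may not have been made. Let $\theta'$ be its moment vector, and let $T'$ and $\psi'$ be its averages of $T$ and $\psi$ over $J$.

Changing the voters moves the moment vector by at most $2\Lambda k/N$. Thus, with probability tending to one, all these samples satisfy
$$\|\theta'-\theta-\tau(T'-\bar T)\|\le3\Lambda\tau^{3/2},\qquad\text{and hence}\qquad\|\theta'-\theta\|\le5\Lambda\tau.$$
For $x\in C$, the mean value theorem together with (5.3) and (5.5) gives
$$|f(x,\theta')-f(x,\theta)-\tau(\psi'-\bar\psi)|\le2\gamma\tau.$$
Combining this with (5.4), we obtain
$$|f(x,\theta')-\tau(\psi'-\psi_0)|\le3\gamma\tau.$$

By (5.2), the score is positive on $C$ before the exchange and negative after it. So $J$ is a down-flip with probability tending to one. Equivalently, the proportion of down-flips among the $\binom rt$ candidates tends to one in probability.

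*Step 3: the size of the budget.* With probability tending to one, (3.3) now gives
$$G\ge\frac14\min\Big\{1,\binom rt\Big/\binom{r'+t}t\Big\}\ge\frac14\min\Big\{1,\Big(\frac{r-t}{r'+t}\Big)^t\Big\}\ge e^{-5\tau^2N/\kappa}.$$
The last step uses $\log\frac{\kappa+\tau}{\kappa-\tau}\le4\tau/\kappa$, which holds for $\tau<\kappa/2$.

*Step 4: the vote.* Since $\eta_C\le-\eta_0$, the average label of the voters is at most $-\eta_0/2$ with probability tending to one. By (3.2), $\Phi(e^{-k\eta_0^2/8})\to1$.

By (5.5) we have $\tau^{3/2}\eta_0^2/8>5\tau^2/\kappa$. Step 3 therefore shows that $\Phi(G)\to1$ in probability. As $D(G)\ge\Phi(G)-1/2$, formula (3.1) shows that this corrected learner has gain at least $c\tau\eta_0/2-o(1)$. Its weight in $A^*$ does not depend on $N$, so Theorem 3.7 gives the claim.

If $\eta\ge\eta_0$ near $x_0$, define $\bar T$ and $\bar\psi$ with $V'$ in place of $V$. The same steps then apply to backward indices, up-flips, $H$ and $1-p$. □

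## 5.2. Least Squares and Linear Discriminant Analysis

For the two linear classifiers studied in [3], condition iii holds automatically when the features have full support. By LDA we mean the plug-in rule with maximum likelihood estimates.

**Corollary 5.3.** *Let $d\ge2$, and let $A$ be LDA or least squares, with or without intercept. Suppose that both classes have positive probability, finite second moments, and a continuous positive density. Suppose that the limiting score is not constant, and that $\eta$ does not vanish identically on the hyperplane where this score is zero. Let $e_\infty$ be the error of the limiting classifier. If $\liminf M/N>0$, then*
$$\limsup_{N\to\infty}e(A^*,P)<e_\infty=\lim_{N\to\infty}e(A,P).$$

*Proof.* The equality follows from the law of large numbers and dominated convergence. For the inequality we check Assumption 5.1.

The points of the hyperplane with $\eta\ne0$ form a nonempty relatively open set. Since $d\ge2$, we can choose $x_0$ in this set, different from the origin and from the midpoint $\bar m$ of the class means $m_\pm$. Conditions i and ii hold at $x_0$.

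For least squares, take $T=(\tilde x\tilde x^T,y\tilde x)$. Let $\Sigma=\mathbb E\,\tilde X\tilde X^T$, and let $w$ be the limiting coefficient vector. Differentiation gives
$$\psi(x,y)=(\tilde x_0^T\Sigma^{-1}\tilde x)\,(y-w^T\tilde x).$$
The first factor is a nonzero affine function of $x$, and $w^T\tilde x$ is not constant.

For LDA, take $T=(y,x,yx,xx^T)$, and let $\Sigma$ be the pooled covariance. Then
$$\psi(x,y)=-\big((x_0-\bar m)^T\Sigma^{-1}x\big)\big((m_+-m_-)^T\Sigma^{-1}x\big)+O(1+\|x\|),$$
and both linear forms are nonzero.

In either case there is a ray along which $\psi(x,+1)$ and $\psi(x,-1)$ both tend to $+\infty$, or both to $-\infty$. The origin and a distant point of this ray, in the appropriate order, give condition iii. □

**Example 5.4.** Take two Gaussian classes with identity covariance and means $\pm(\Delta/2)e_1$, where $\Delta>0$ and $d\ge2$. Let $\beta$ be the logarithm of the prior odds. On the first axis, the Bayes threshold is $-\beta/\Delta$. Least squares with intercept has the limiting threshold $-\sinh(\beta)/\Delta$. Corollary 5.3 thus applies whenever the priors are unequal. For large $N$, the classifier $A^*$ also beats the oracle solution, which is least squares trained with the true labels of all $N+M$ observations.

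## 5.3. Reaching the Bayes Error

In this subsection $d\ge2$ and $A$ is least squares without intercept. We define a second classifier $A^\dagger$.

Take $L=1$ and $k=\lceil N/\log N\rceil$. Partition $\mathbb R^d$ into cubes of volume $(\log N)^{-1/2}$. For each cube $C$, let $2G$ be the proportion of indices $j\le M$ for which $\{1\}$ is a down-flip when $u_j$ plays the role of $u_1$. Define $H$ in the same way with up-flips. The exchange argument of Lemma 3.5, applied to each $j$, shows that $(G,H)$ is a budget. On each cube, $A^\dagger$ is the corresponding corrected learner.

**Theorem 5.5.** *The classifier $A^\dagger$ is safe for $A$ for all $N\ge2$ and $M\ge1$. Suppose that $\mathbb E\|X\|^2<\infty$ and $\mathbb E[YX]\ne0$. Suppose also that $\mu$ has a density $\mu'$ such that, for some $0<\alpha<2$,*
$$\mu'(u)\ge e^{-\|u\|^\alpha}\qquad\text{for all large }\|u\|.$$
*If $N\to\infty$ with $M\ge e^N$, then $e(A^\dagger,P)$ tends to the Bayes error. If $\mu'(u)\ge\|u\|^{-\beta}$ for all large $\|u\|$, then $M\ge N^{\beta/2}$ suffices.*

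*Proof.* The gains on the cubes add up, so safety follows from Theorem 3.3.

Put $\Sigma=\mathbb E\,XX^T$ and $s=\mathbb E[YX]$. Let $C_N$ be the cube containing a given point $x$. By the Lebesgue differentiation theorem, $\mu$-almost every $x$ satisfies
$$\mu(C_N)\sqrt{\log N}\to\mu'(x)>0,\qquad\eta_{C_N}\to\eta(x).$$
Almost every $x$ is also linearly independent of $s$ and has $x^T\Sigma^{-1}s\ne0$. Fix such an $x$ with $\eta(x)\ne0$. By dominated convergence, it suffices to show that $A^\dagger$ predicts the sign of $\eta(x)$ with probability tending to one. We treat $\eta(x)<0$, as the other case follows by reversing all labels.

Since $N\mu(C_N)/k\to\infty$, the voters exist with probability tending to one. By (3.2), with probability tending to one,
$$p\le e^{-k\eta(x)^2/8}<1/2.\tag{5.6}$$
In particular $A$ is not overruled in favor of $+1$. This settles the case $x^T\Sigma^{-1}s<0$, in which $A$ itself predicts $-1$ with probability tending to one.

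Now let $x^T\Sigma^{-1}s>0$. We claim that $x^T(\Sigma+vv^T)^{-1}s<0$ for some $v$. Use the inner product $\langle a,b\rangle=a^T\Sigma^{-1}b$, and for this computation normalize $x$ and $s$ to unit length. Then $c=\langle x,s\rangle\in(0,1)$. With $v=K(x+s)$, the Sherman–Morrison formula gives
$$x^T(\Sigma+vv^T)^{-1}s=c-\frac{\langle x,v\rangle\langle v,s\rangle}{1+\langle v,v\rangle}\ \longrightarrow\ \frac{c-1}2<0\qquad(K\to\infty).$$
This proves the claim. The inequality then holds on a closed ball $O$ of vectors $v$ that does not contain the origin.

The empirical moments tend to $(\Sigma,s)$ in probability, uniformly over the values of the voters and the label of $x_1$. If $x_1$ is replaced by $\sqrt N\,v$, they tend to $(\Sigma+vv^T,s)$, uniformly also in $v\in O$. Hence, with probability tending to one, every $u_j\in\sqrt N\,O$ yields a down-flip.

The probability $\pi_N=\mu(\sqrt N\,O)$ is at least $\exp(-c'N^{\alpha/2})$ for some constant $c'$ and all large $N$. Under the polynomial bound it is at least a constant times $N^{(d-\beta)/2}$. In both cases $M\pi_N\to\infty$, so $G\ge\pi_N/4$ with probability tending to one. Since $N^{\alpha/2}=o(k)$, inequality (5.6) gives $p<G$. Thus $A^\dagger$ predicts $-1$. □

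The tail condition cannot be relaxed to include the Gaussian law.

**Theorem 5.6.** *Let $d\ge2$ and let $A$ be least squares without intercept. There is a distribution $P_1$ with standard Gaussian features and $\mathbb E[YX]\ne0$ on which no sequence of learners safe for $A$ attains the Bayes error in the limit. This holds for any numbers of unlabeled observations.*

*Proof.* Write $x^{(1)}$ for the first coordinate, and let $Q=\{x:|x^{(1)}|>\|x\|/2\}$. Let $P_0$ have standard Gaussian features and $\eta(x)=\frac12\operatorname{sign}(x^{(1)})\mathbb 1_Q(x)$. By symmetry, the limiting coefficient vector is a positive multiple of $e_1$.

The empirical moments are averages of variables with finite exponential moments near zero. Hence there is $\gamma>0$ such that, for large $N$, the angle between $\widehat w$ and $e_1$ is below $30^\circ$ with probability at least $1-e^{-\gamma N}$. On this event $A$ agrees with the Bayes rule on $Q$. So $A$, and therefore any safe learner $B$, has excess error at most $e^{-\gamma N}$ under $P_0$.

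Take a ball $O\subset Q\cap\{x^{(1)}>0\}$, and put $S_N=\int_O(1-B)\,d\mu\in[0,1]$. Then $\mathbb E_0S_N\le2e^{-\gamma N}$.

Let $P_1$ be obtained by reversing the sign of $\eta$ on $O$. Choose $O$ so small that $\mathbb E_1[YX]\ne0$ and
$$\mathrm{KL}(P_1\|P_0)=\tfrac12\mu(O)\log3<\gamma/2.$$
We change measure as in the Chernoff–Stein lemma. The unlabeled sample has the same law under both distributions. By the law of large numbers, the likelihood ratio of the data is at most $e^{\gamma N/2}$ with $P_1$-probability tending to one. Hence
$$\mathbb E_1S_N\le o(1)+2e^{-\gamma N/2}\to0.$$
Under $P_1$, the excess error of $B$ is at least $\frac12(\mu(O)-\mathbb E_1S_N)$. This tends to $\mu(O)/2>0$. □

# 6. The Limits of Safe Improvement

## 6.1. The Importance of the Unlabeled Data

The classifiers $A^*$ and $A^\dagger$ are randomized and nonlinear. One might suspect that this freedom, rather than the unlabeled sample, explains the improvement. For least squares the next theorem rules this out. The device of a prior that cancels the normalizing constant comes from Kiefer and Schwartz [11]. Related admissibility results for Gaussian classification are due to Das Gupta [6].

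**Theorem 6.1.** *Let $A$ be least squares, with or without intercept, and let $N\ge d+1$. Let $B$ be a supervised learner with $\Gamma(B,P)\ge0$ whenever the classes are Gaussian with a common covariance. Then $B=A$ Lebesgue almost everywhere. In particular, $\Gamma(B,P)=0$ whenever $\mu$ has a density.*

*Proof.* Let $P_w$ have the density
$$Z(w)^{-1}\exp\big(-\tfrac12\|x\|^2-\tfrac12(y-w^T\tilde x)^2\big).$$
Its classes are Gaussian with a common covariance. Write $w^T\tilde x=w_0+v^Tx$, where $w_0=0$ if there is no intercept. Then
$$Z(w)\propto(1+\|v\|^2)^{-1/2}\sum_{y=\pm1}\exp\Big(-\frac{(y-w_0)^2}{2(1+\|v\|^2)}\Big),$$
so $\int Z(w)^{N+1}dw<\infty$ for $N\ge d+1$. By Fubini's theorem,
$$0\le\int\Gamma(B,P_w)Z(w)^{N+1}dw=\sum_{y_1,\dots,y_N}\int(B-A)\big(m(1)-m(-1)\big)\,e^{-(\|x\|^2+\sum_i\|x_i\|^2)/2}\,dx\,dx_1\cdots dx_N,$$
where
$$m(y)=\int\exp\Big(-\tfrac12(y-w^T\tilde x)^2-\tfrac12\sum_i(y_i-w^T\tilde x_i)^2\Big)dw.$$

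Almost every design has full rank. For such a design, completing the square gives
$$m(y)=c\,\exp\Big(-\frac{(y-\widehat w^T\tilde x)^2}{2(1+h)}\Big),\qquad h=\tilde x^T\Big(\sum_i\tilde x_i\tilde x_i^T\Big)^{-1}\tilde x,$$
with $c>0$ independent of $y$. Thus $m(1)-m(-1)$ has the sign of $\widehat w^T\tilde x$, which is nonzero almost everywhere. Almost everywhere, the integrand above is therefore nonpositive, and it is negative where $B\ne A$. This forces $B=A$ almost everywhere. □

## 6.2. Learners That Cannot Be Improved

Seeger [17] observed that unlabeled data do not affect a Bayesian whose prior makes $\eta$ independent of $\mu$. We prove that this is the only obstruction to safe improvement. The separation step is that of Wald's complete class theory [18]. The unlabeled sample serves to remove the dependence on the unknown $\mu$.

Let $\mathcal Z\subset\mathbb R^d$ be finite. A *configuration* $\omega=(x,\mathscr D_l)$ consists of a test point and a labeled sample, with all features in $\mathcal Z$. For $\eta\in[-1,1]^{\mathcal Z}$ put
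$$Q_\omega(\eta)=\eta(x)\prod_{i=1}^N\big(1+y_i\,\eta(x_i)\big).$$
We say that $A$ is *Bayes on $\mathcal Z$* for a prior $\pi$ on $[-1,1]^{\mathcal Z}$ if $A(\omega)=1$ whenever $\int Q_\omega\,d\pi>0$, and $A(\omega)=0$ whenever $\int Q_\omega\,d\pi<0$.

**Theorem 6.2.** *Fix $N$ and a supervised learner $A$. The following are equivalent:*

*i. For every $M\ge0$, every learner that is safe for $A$ has zero gain on every distribution.*

*ii. On every finite $\mathcal Z\subset\mathbb R^d$, the learner $A$ is Bayes for some prior with full support.*

*Proof.* Assume ii, and let $B$ be safe. Fix a marginal $\mu$ on a finite set $\mathcal Z$. By (2.1), the gain is a polynomial in $\eta$. It is a sum of terms $(B-A)Q_\omega(\eta)$, with nonnegative weights that depend only on $\mu$. Every term has a nonpositive integral against $\pi$, while the sum is nonnegative everywhere. Since $\pi$ has full support, the gain vanishes identically. Thus it is zero for every finitely supported $P$.

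In general $\Gamma(B,P)=\int h\,dP^{\otimes n}$ for a bounded function $h$, with $n=N+M+1$. For $P=\sum_{i=1}^n\alpha_i\delta_{z_i}$, this is a homogeneous polynomial in $\alpha$ that vanishes on the simplex. Its coefficient of $\alpha_1\cdots\alpha_n$ is the sum of $h$ over all permutations of $(z_1,\dots,z_n)$. So the symmetrization of $h$ is zero everywhere, which proves i.

Now assume i, and fix $\mathcal Z$. Call a real function $g$ on the configurations *feasible* if $g\le0$ where $A=1$, and $g\ge0$ where $A=0$. Work in the space of polynomials on $[-1,1]^{\mathcal Z}$ of degree at most $N+1$, and let $\lambda$ be the uniform law on this cube. Define
$$\mathcal K=\Big\{\sum_\omega g(\omega)Q_\omega:\ g\text{ feasible}\Big\},\qquad\mathcal P=\Big\{Q:\ Q\ge0\text{ on the cube},\ \int Q\,d\lambda=1\Big\}.$$
The cone $\mathcal K$ is finitely generated, hence closed. The set $\mathcal P$ is convex and compact.

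Suppose that some feasible $g$ gives an element $Q$ of $\mathcal P$. Put $M=(N+1)(|\mathcal Z|-1)$. For each $\omega$, fix a list $U_\omega$ that completes the features of $\omega$ to exactly $N+1$ copies of every point of $\mathcal Z$. Let $B=A+\varepsilon g(\omega)$ when $(x,\mathscr D_l)=\omega$ and $U=U_\omega$, and let $B=A$ otherwise. For small $\varepsilon>0$ this is a learner, and for every $P$,
$$\Gamma(B,P)=\varepsilon\,2^{-N}\,Q(\eta|_{\mathcal Z})\prod_{z\in\mathcal Z}\mu(\{z\})^{N+1}.$$
This is always nonnegative and sometimes positive, which contradicts i.

Hence $\mathcal K\cap\mathcal P=\emptyset$. By separation, there is a linear functional $\mathcal L$ with $\mathcal L\le0$ on $\mathcal K$ and $\mathcal L\ge1$ on $\mathcal P$. The functional $Q\mapsto\mathcal L(Q)-\int Q\,d\lambda$ is then nonnegative on nonnegative polynomials. Our space contains the constants, so by the Hahn–Banach and Riesz theorems this functional is integration against a finite positive measure $\lambda'$.

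Let $\pi$ be $\lambda+\lambda'$, normalized. It has full support. If $A(\omega)<1$, then $Q_\omega\in\mathcal K$ and so $\int Q_\omega\,d\pi\le0$. If $A(\omega)>0$, then $-Q_\omega\in\mathcal K$ and so $\int Q_\omega\,d\pi\ge0$. This is ii. □

**Observation 6.3.** An exact Gaussian process classifier with a strictly positive definite kernel and a logistic link satisfies ii. Some condition on $A$ is therefore unavoidable in Sections 4 and 5. When ii fails, the learner constructed in the proof gains only on distributions with atoms. The improvements for continuous distributions come from Section 3.

# 7. Conclusions

Safe semi-supervised classification is possible for the error rate on unseen data, at finite sample sizes and with no assumption on the distribution. Assumptions enter only to show that the gain is positive, or that it persists.

## 7.1. On the Role of Pessimism

In [3, 13, 15], pessimism requires an improvement for every labeling of the observed sample. Here it identifies decisions that depend on which features happened to be labeled, and not on what their labels were. This explains why Corollary 4.5 is compatible with the impossibility theorem of [13]. Our guarantee is an average over samples, and the classifier may leave the linear class. On an individual sample it can be worse than the supervised one.

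## 7.2. On Misspecification

Misspecification is a known reason for unlabeled data to do harm [5]. Corollary 5.3 shows that it also creates room for a lasting safe gain. For least squares, Theorem 6.1 shows that no supervised rule can obtain this gain safely.

## 7.3. Future Research

Our results establish what is possible, and they do not yet give a practical method. Evaluating (3.3) directly takes exponential time, and the lower bound in Theorem 5.2 can be very small. An efficient construction and the largest attainable limiting gain both remain to be found. For the support vector machine and logistic regression we proved strict improvement at each sample size. Whether their gain can stay bounded away from zero is open.
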